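\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}

\title{A note on the exact range of interference between scales in $\ell^1$ recovery of one-dimensional Haar coefficients from Fourier samples}
\author{Claude}
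\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adcock, Hansen and Roman showed that a one-dimensional signal of length $n$ with $k_l$ nonzero Haar coefficients at scale $l$ is recovered by unweighted $\ell^1$ minimization from $m_j\gtrsim\sum_l 2^{-|j-l|/2}k_l$ random Fourier samples in the $j$th dyadic band, up to logarithmic factors. We determine how far the off-diagonal terms can be reduced for this decoder. With no larger logarithmic factors, the condition
\[
m_j\gtrsim k_{j-1}+k_j+k_{j+1}+k_{j+2}+k_{j+3}
\]
suffices. We construct signals showing that neither end of this window can be removed, even at the price of an arbitrary power of $\log n$. Consequently, up to such powers, a unimodal weight $\gamma(l-j)$ can replace $2^{-|j-l|/2}$ if and only if $\gamma(-1)>0$ and $\gamma(3)>0$.
\end{abstract}

\section{Introduction}

A Haar wavelet at scale $j$ has much of its energy at frequencies of size about $2^j$. One might therefore hope that the number $m_j$ of Fourier samples needed in the $j$th dyadic band is governed by the sparsity $k_j$ at that scale alone. For Hadamard samples this is the case, since the change of basis is block diagonal \cite{MBJ}. For Fourier samples it is not block diagonal, and the theorem of Adcock, Hansen and Roman \cite{AHR}, which rests on the theory of \cite{AHPR}, asks for
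\begin{equation}\label{old}
m_j\gtrsim\Big(\sum_l 2^{-|j-l|/2}k_l\Big)\log(k/\epsilon)\log(n).
\end{equation}
Here $n$ is the signal length, $k$ is the total sparsity and $\epsilon$ is the failure probability. The terms with $l\neq j$ are known as interference. Li and Adcock \cite{LA} obtained the smaller weight $2^{-|j-l|}$ for the restricted isometry property in levels, although their passage to unweighted $\ell^1$ recovery costs a factor involving $\max k_l/k_{l'}$. Adcock, Boyer and Brugiapaglia \cite{ABB} obtained the same weight for signals with random signs. Interference is also a principal obstacle in \cite{ABK}. It cannot be ignored for general unitary matrices \cite{AHPR,AHRT}, but we know of no earlier result showing that any of it is necessary for Fourier--Haar recovery, or that its range is finite.

In this note we find the exact range for unweighted $\ell^1$ minimization in one dimension: it extends one scale on the coarse side and three on the fine side. The lower bounds apply to arbitrary sampling sets. The matching upper bound does not use local coherences. It comes from inequalities, with explicit constants, for the way in which the $\ell^1$ norm of the Haar coefficients of a band-pass function is divided among the scales.

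\section{Preliminaries}

Our setting is that of \cite{AHR}. Let $n=2^r$, and for $x\in\bbC^n$ write
\[
\cF x(\omega)=\frac1{\sqrt n}\sum_{t=0}^{n-1}x(t)\E^{2\pi\I\omega t/n},\qquad -n/2<\omega\le n/2 .
\]
The frequency bands are $W_0=\{0,1\}$ and
\[
W_j=\{-2^j+1,\ldots,-2^{j-1}\}\cup\{2^{j-1}+1,\ldots,2^j\},\qquad 1\le j\le r-1.
\]
For a set $\Omega$ of frequencies put $Ax=(\cF x(\omega))_{\omega\in\Omega}$. A \emph{multilevel random set} is a union of independent, uniformly distributed subsets $\Omega_j\subseteq W_j$ of prescribed sizes $m_j$.

The Haar wavelet $\phi_{l,p}$, for $0\le l<r$ and $0\le p<2^l$, equals $2^{(l-r)/2}$ on the first half of $[p2^{r-l},(p+1)2^{r-l})$, equals $-2^{(l-r)/2}$ on the second half, and vanishes elsewhere. These vectors and the constant vector $n^{-1/2}$ are the columns of a unitary matrix $\Phi$. Level $l$ consists of the $\phi_{l,p}$, and the constant vector is counted in level $0$. Let $\bk=(k_0,\ldots,k_{r-1})$ be integers with $0\le k_l\le|W_l|$ and $k=\sum_lk_l\ge1$, and set $k_l=0$ for all other $l$. A signal $x$ is \emph{$\bk$-sparse} if $\Phi^*x$ has at most $k_l$ nonzero entries in each level $l$. We write $\sigma_{\bk}(x)$ for the minimum of $\|\Phi^*(x-z)\|_1$ over $\bk$-sparse $z$. Given $y=Ax+e$ with $\|e\|_2\le\eta$, the decoder is
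\begin{equation}\label{BP}
\min_{z\in\bbC^n}\|\Phi^*z\|_1\quad\text{s.t.}\quad\|Az-y\|_2\le\eta .
\end{equation}
We say that $\Omega$ \emph{recovers} $x$ if $x$ is the unique minimizer when $\eta=0$.

It is convenient to regard Haar coefficients as second differences. For $l\in\bbZ$ let $\tau_l=2^{-l-1}$, let $U_l$ be the set of odd multiples of $\tau_l$, and define
\[
d_lf(t)=f(t)-\tfrac12f(t-\tau_l)-\tfrac12f(t+\tau_l),\qquad N_l(f)=2^{l/2}\sum_{u\in U_l}|d_lf(u)| .
\]
We call $N_l(f)$ the \emph{mass} of $f$ at level $l$. The function $f$ may be defined on $\bbR$ or on a circle $\bbR/2^b\bbZ$. In the second case $l\ge-b$, and sums and integrals run over one period. Replacing $f$ by $2^{-j/2}f(2^j\cdot)$ moves the mass at level $l$ to level $l+j$. With the hat functions $\Lambda_{l,u}(t)=(1-|t-u|/\tau_l)_+$, we have
\begin{equation}\label{basic}
d_lf(u)=-\frac{\tau_l}2\int f''\Lambda_{l,u},\qquad N_l(f)\le2^{-l/2}\|f''\|_1,\qquad N_l(f)\le2^{l/2}\sum_{t\in\tau_l\bbZ}|f(t)| .
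\end{equation}
A continuous function on a circle has the Faber--Schauder expansion $f=f(0)+\sum_l\sum_{u\in U_l}d_lf(u)\Lambda_{l,u}$.

The \emph{primitive} of $h\in\bbC^n$ is the function $f$ of mean zero on $n^{-1}\bbZ/\bbZ$ with $f(\frac{t+1}n)-f(\frac tn)=\frac2{\sqrt n}(h(t)-\bar h)$, where $\bar h$ is the mean of $h$. If $\hat f(\omega)=\frac1n\sum_tf(t/n)\E^{2\pi\I\omega t/n}$, then
\begin{equation}\label{dict}
\ip h{\phi_{l,p}}=2^{l/2}d_lf\big((2p+1)\tau_l\big),\qquad|\hat f(\omega)|=\frac{|\cF h(\omega)|}{n|\sin(\pi\omega/n)|}\quad(\omega\ne0).
\end{equation}
We therefore index wavelets by pairs $(l,u)$ with $u\in U_l$, and $N_l(f)$ is the $\ell^1$ norm of the wavelet coefficients of $h$ at level $l$.

\begin{remark}
The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless a subscript indicates otherwise. Logarithms are natural.
\end{remark}

\section{Main theorems}

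The first theorem shows that a band may need many samples although the corresponding level is empty.

\begin{theorem}\label{t:lower}
There are absolute constants $L\in\mathbb N$ and $c_0>0$ with the following property. Let $j$ and $s$ be integers with $j+L\le r-1$ and $L\le s\le2^j/L$, and consider either of the cases
\begin{itemize}
\item[(a)] $k_l=s$ for $j+3\le l\le j+L$, $k_l=0$ otherwise, and $W=W_j$;
\item[(b)] $k_j=s$, $k_l=0$ otherwise, and $W=W_{j+1}\cup\cdots\cup W_{j+L}$.
\end{itemize}
Then every set $\Omega$ that recovers all real $\bk$-sparse signals satisfies
\[
|\Omega\cap W|\ge c_0\,s\log(2^j/s).
\]
Moreover, if $\Omega$ is a random set, of any distribution, with $|\Omega\cap W|\le c_0s$ almost surely, then some fixed real $\bk$-sparse signal is recovered with probability at most $\E^{-c_0s}$.
\end{theorem}

Note that $\Omega$ may contain every frequency outside $W$. The second theorem shows that no longer range is needed. Put
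\[
s_j=k_{j-1}+k_j+k_{j+1}+k_{j+2}+k_{j+3}.
\]

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ with the following property. Let $x\in\bbC^n$, $\epsilon\in(0,\E^{-1}]$, and let $\Omega$ be a multilevel random set with
\begin{equation}\label{new}
m_j\ge\min\big\{|W_j|,\ C s_j\log(2k)\log(n/\epsilon)\big\},\qquad j=0,\ldots,r-1 .
\end{equation}
Then, with probability at least $1-\epsilon$, every minimizer $\hat x$ of \eqref{BP} satisfies
\[
\|x-\hat x\|_2\lesssim\sigma_{\bk}(x)+\sqrt{Ek}\,\eta,\qquad E=\max\{|W_j|/m_j:s_j\ge1\}.
\]
If \eqref{new} holds with $\log^2(2k)$ in place of $\log(2k)$, and $\eta=0$, then with probability at least $1-\epsilon$ we have $\|\Phi^*(x-\hat x)\|_1\lesssim\sigma_{\bk}(x)$ for all $x\in\bbC^n$ simultaneously.
\end{theorem}

Since $\log(2k)\log(n/\epsilon)\lesssim\log(k/\epsilon)\log(n)$, condition \eqref{old} implies \eqref{new}, up to the value of the constant.

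Call $\gamma:\bbZ\to[0,\infty)$ \emph{unimodal} if it is nondecreasing on $\bbZ_{\le0}$ and nonincreasing on $\bbZ_{\ge0}$. Call it \emph{sufficient} if there are $C,p>0$ such that, for all $r$ and $\bk$, every multilevel random set with
\[
m_j\ge\min\Big\{|W_j|,\ C\Big(1+\sum_l\gamma(l-j)k_l\Big)\log^p(2n)\Big\},\qquad j=0,\ldots,r-1,
\]
recovers each fixed $\bk$-sparse signal with probability at least $1/2$.

\begin{corollary}
A unimodal weight $\gamma$ is sufficient if and only if $\gamma(-1)>0$ and $\gamma(3)>0$.
\end{corollary}

\begin{proof}
If both values are positive, then $\gamma$ is positive on $\{-1,\ldots,3\}$ and Theorem \ref{t:upper} applies. Otherwise use Theorem \ref{t:lower} with $j=r-1-L$ and $s=\lfloor2^j/L\rfloor$, in case (a) if $\gamma(3)=0$ and in case (b) if $\gamma(-1)=0$. The smallest permitted sample sizes give $|\Omega\cap W|=O_C(\log^p(2n))$, which is less than $c_0s$ for large $r$.
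\end{proof}

The lower bounds concern the decoder \eqref{BP} only. We do not claim that the logarithmic factors in \eqref{new} are optimal, and the constant $C$ produced by the proof is very large.

\begin{remark}
The finite range is special to one dimension. In the isotropic Haar basis for $n\times n$ images, the wave $n^{-1}\E^{2\pi\I2^jt_1/n}$ has no coefficients below level $j$, and at each level $l\ge j$ it has $4^l$ nonzero coefficients, of size $\asymp2^j4^{-l}$. So for fixed $b$ and large $r-j$, the levels $l>j+b$ carry more than half of its $\ell^1$ norm. The part of the wave on these levels is then not recovered unless the frequency of the wave is itself sampled.
\end{remark}

\section{Proof of Theorem \ref{t:lower}}

\subsection{Two band-pass functions}

For $f$ on $\bbR$ let $N_l^*(f)=N_l(f)$ if $l\ge0$, and $N_l^*(f)=2^{l/2}\sum_{u\in\bbZ}|d_lf(u)|$ if $l<0$. Thus $N_l(f(\cdot-p))\le N_l^*(f)$ for all $l,p\in\bbZ$.

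\begin{lemma}\label{l:examples}
There are real Schwartz functions $f_a$ and $f_b$, with compact spectra contained in $\{\frac12<|\xi|<1\}$ and $\{|\xi|>1\}$ respectively, such that
\[
\sum_{l\ge3}N_l^*(f_a)>\sum_{l\le2}N_l^*(f_a),\qquad N_0^*(f_b)>\sum_{l\ne0}N_l^*(f_b).
\]
\end{lemma}

\begin{proof}
We first find real trigonometric polynomials on $\bbR/\bbZ$, of mean zero, whose masses satisfy these inequalities. For $P_a(t)=\cos2\pi t$ we have $d_lP_a=(1-\cos2^{-l}\pi)P_a$. Also $\sum_{u\in U_l}|P_a(u)|=2/\sin(2^{-l}\pi)$ for $l\ge2$. Hence
\[
N_0(P_a)=2,\qquad N_1(P_a)=0,\qquad N_l(P_a)=2^{l/2+1}\tan(2^{-l-1}\pi)\ge\pi2^{-l/2}\quad(l\ge2),
\]
and so
\[
\sum_{l\le2}N_l(P_a)=4\sqrt2-2<3.66<3.79<\frac\pi2(1+\sqrt2)\le\sum_{l\ge3}N_l(P_a).
\]
For $P_b$ take a Fej\'er mean of high order of the periodic hat $\Lambda_{0,1/2}$, and subtract its mean. The Fej\'er means converge uniformly and their second derivatives are bounded in $L^1$. By \eqref{basic} and dominated convergence, $N_0(P_b)\to1$ and $\sum_{l\ge1}N_l(P_b)\to0$ as the order grows.

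Both polynomials have frequencies on the edge $|\xi|=1$. We move these to the required side by single-sideband modulation. Let a tilde denote the Hilbert transform. For each $\varepsilon>0$ there is a real Schwartz function $\alpha$, with compact spectrum not containing $0$, such that $\|\alpha\|_1=1$ and $\|\tilde\alpha\|_1\le\varepsilon$. Indeed, let $\hat g(\xi)=\varphi(\xi/M)-\varphi(\xi)$, where $\varphi$ is a smooth even bump equal to $1$ near $0$. Then $\|g\|_1\lesssim1$. Since $\tilde g$ is odd and the sine integral is bounded, $\|\tilde g\|_1\gtrsim\int_0^\infty\hat g(\xi)\xi^{-1}\D\xi=\log M$. Take $\alpha=\tilde g/\|\tilde g\|_1$ with $M$ large.

Now set
\[
f(t)=\Real\big[(\alpha\pm\I\tilde\alpha)(t/\lambda)\,(P+\I\tilde P)(t)\big]=\alpha(t/\lambda)P(t)\mp\tilde\alpha(t/\lambda)\tilde P(t),
\]
with the lower sign for $P=P_a$ and the upper sign for $P=P_b$. For large $\lambda$ the spectrum is as required. If $g$ is a Schwartz function and $Q$ is a $1$-periodic trigonometric polynomial, then
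\[
d_l[g(\cdot/\lambda)Q](u)=g(u/\lambda)\,d_lQ(u)+O_{l,g,Q}\big(\lambda^{-1}(1+|u|/\lambda)^{-2}\big),
\]
and $d_lQ=0$ for $l<0$. By Riemann sums, $\lambda^{-1}N^*_l(g(\cdot/\lambda)Q)$ tends to $\|g\|_1N_l(Q)$ for $l\ge0$ and to $0$ for $l<0$. It is $O_{g,Q}(2^{-|l|/2})$ uniformly in $\lambda\ge1$, by \eqref{basic} for $l\ge0$ and by the triangle inequality for $l<0$. Setting $N_l(P)=0$ for $l<0$, we obtain
\[
\limsup_{\lambda\to\infty}\sum_{l\in\bbZ}\big|\lambda^{-1}N_l^*(f)-N_l(P)\big|\le\varepsilon\sum_{l\ge0}N_l(\tilde P).
\]
It remains to take $\varepsilon$ small and then $\lambda$ large.
\end{proof}

\subsection{Final arguments}

Let $f$ be $f_a$ or $f_b$ according to the case, normalized so that $\sum_lN^*_l(f)=1$. Choose a finite set $S_*$ of pairs $(l,u)$, with $l\ge3$ in case (a) and $l=0$ in case (b), such that
\[
\sum_{(l,u)\in S_*}2^{l/2}|d_lf(u)|=\frac{1+\beta}2\quad\text{for some }\beta>0 .
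\]
Choose an integer $\Delta$ with $|u|<\Delta/2$ for all $(l,u)\in S_*$. We take $L$ large in terms of these fixed objects. For $1\le i\le n_*=\lfloor2^j/\Delta\rfloor$, let $h_i$ be the real signal of mean zero whose primitive is
\[
t\mapsto2^{-j/2}\sum_{p\in\bbZ}f\big(2^j(t+p)-i\Delta\big).
\]
By Poisson summation and \eqref{dict}, $\cF h_i$ is supported in $W$. The entries of $c_i=\Phi^*h_i$ at level $j+l$ are obtained by periodizing the level $l$ coefficients of $f(\cdot-i\Delta)$ modulo $2^j$. Let $z_i$ be the contribution to $c_i$ of the translated set $S_*$. The $z_i$ have disjoint supports, and
\[
\|z_i\|_1=\frac{1+\beta}2,\qquad\|c_i-z_i\|_1\le\frac{1-\beta}2 .
\]

Put $q=2\lfloor s/(2|S_*|)\rfloor$, so that $q\asymp s$ and $2\le q\le n_*$. For a set $I\subseteq\{1,\ldots,n_*\}$ with $|I|\le q$ and signs $\zeta\in\{\pm1\}^I$, the signal $x_{I,\zeta}=\Phi\sum_{i\in I}\zeta_iz_i$ is $\bk$-sparse. Suppose that $\Omega$ recovers it. The optimality condition for \eqref{BP} gives a vector $\rho=\Phi^*A^*v$ with $\|\rho\|_\infty\le1$ which equals $\zeta_i\sgn(z_i)$ on the support of $z_i$ for each $i\in I$. The numbers $a_i=\Real\ip{c_i}\rho=\Real\ip{Ah_i}v$ therefore satisfy
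\begin{equation}\label{signs}
\|a\|_\infty\le1,\qquad\zeta_ia_i\ge\beta\quad(i\in I).
\end{equation}
As $v$ varies, $(\Real\ip{Ah_i}v)_i$ ranges over a subspace $Y\subseteq\bbR^{n_*}$ of dimension at most $2m'$, where $m'=|\Omega\cap W|$. Give $Y$ the $\ell^\infty$ norm. Recall that a $\theta$-separated subset of the unit ball of a real normed space of dimension $d$ has at most $(1+2/\theta)^d$ points.

Fix $I$ with $|I|=q$. Vectors satisfying \eqref{signs} for different $\zeta$ are $2\beta$-separated. So any $\Omega$ recovers at most $(1+1/\beta)^{2m'}$ of the $2^q$ signals $x_{I,\zeta}$. If $m'\le c_0s$ with $c_0$ small, this is a fraction at most $\E^{-c_0s}$. Averaging over $\Omega$ proves the second assertion.

For the first assertion we use the packing argument of \cite{FPRU}. There are at least $(n_*/(2q))^{q/4}$ subsets of $\{1,\ldots,n_*\}$ of size $q/2$ whose pairwise intersections have fewer than $q/4$ elements \cite[Lem.~10.12]{FR}. Their $\ell^1$-normalized indicators define functionals on $Y$ of norm at most $1$. The difference of two of them has at most $q$ nonzero entries and $\ell^1$ norm at least $1$, so by \eqref{signs} the functionals are $\beta$-separated. Hence
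\[
(n_*/(2q))^{q/4}\le(1+2/\beta)^{2m'}.
\]
If $L\ge16\Delta^2$, then $n_*/(2q)\ge2^j/(4\Delta s)\ge(2^j/s)^{1/2}$, and we get $m'\gtrsim s\log(2^j/s)$. \qed

\section{Proof of Theorem \ref{t:upper}}

\subsection{Setup}

The main step is Lemma \ref{l:window}: a signal with spectrum in the bands $a,\ldots,b$ has more than half of its mass at the levels $a-1,\ldots,b+3$. We estimate the finer and the coarser levels separately, allowing the spectrum to overshoot by a small proportion $\delta\in(0,1/10]$. We then localize this inequality to the support of the signal. Random sampling enters only at the end.

Write $\fm(D)$ for the Fourier multiplier with symbol $\fm$. By the Carlson--Beurling inequality $\|\check\fm\|_1\lesssim\|\fm\|_2^{1/2}\|\fm'\|_2^{1/2}$, we have
\begin{equation}\label{edge}
\|\check\fm\|_1\lesssim\delta\quad\text{if $\fm$ is $O(1)$-Lipschitz and supported in $\big||\xi|-1\big|\le2\delta$.}
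\end{equation}
For $g$ on $\bbR/2^b\bbZ$, $b\ge0$, define the $\frac12$-periodic function
\[
p_g(t)=\sum_{i=1}^{2^{b+1}}|g(t+i/2)|.
\]
If $g$ has spectrum in $[-2,2]$, then $p_g\lesssim\|g\|_1+\|g'\|_1\lesssim\|g\|_1$ by Bernstein's inequality. The next lemma is a form of the interpolation formulae of M.~Riesz and Boas \cite[Ch.~11]{Boas}.

\begin{lemma}\label{l:mult}
Let $\fm$ be smooth, even, nonnegative and convex on $(-2,2)$. Then $\fm(\xi)=\sum_{i\in\bbZ}a_i\E^{\pi\I i\xi}$ on $[-1,1]$, with $\sum_i|a_i|=\fm(1)$. If $g$ has spectrum in $|\xi|\le1+\delta$, then
\[
p_{\fm(D)g}\le\fm(1)\,p_g+O_{\fm}(\delta)\|g\|_1 .
\]
\end{lemma}

\begin{proof}
We have $a_0\ge0$, and for $i\ne0$ two integrations by parts give
\[
(-1)^ia_i=\int_0^1\fm(1-v)\cos(\pi iv)\D v=\frac1{(\pi i)^2}\int_0^1\fm''(1-v)(1-\cos\pi iv)\D v\ge0 .
\]
Evaluating the series at $\xi=1$ proves the first claim. The difference between $\fm$ and the series vanishes on $[-1,1]$ and is Lipschitz nearby. Cut it off linearly between $|\xi|=1+\delta$ and $|\xi|=1+2\delta$. By \eqref{edge}, $\fm(D)g-\sum_ia_ig(\cdot+i/2)$ has $L^1$ norm $O_\fm(\delta)\|g\|_1$. This function has spectrum in $[-2,2]$, and the second claim follows.
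\end{proof}

The function $v^2/\sin^2v$ has nonnegative Taylor coefficients, so the lemma applies to $\xi^2/\sin^2(\lambda\xi)$ for $0<\lambda\le\pi/2$.

\subsection{The fine levels}

\begin{lemma}\label{l:fine}
If $\delta$ is sufficiently small and $f$, on $\bbR/2^b\bbZ$ with $b\ge0$, has spectrum in $|\xi|\le1+\delta$, then its masses $N_l=N_l(f)$ satisfy
\[
\sum_{l\ge4}N_l\le0.9N_3+0.8N_2+0.3N_1+0.23\sum_{l\le0}2^{l/2}N_l .
\]
\end{lemma}

\begin{proof}
We reduce to pure cosines by trigonometric convexity (cf.\ \cite[Ch.~I]{Levin}). Let $g=f''$, which we may assume is nonzero. As distributions, $|g|''\ge-|g''|$. So Lemma \ref{l:mult} with $\fm=4\pi^2\xi^2$ gives $p_g''+4\pi^2p_g\ge-O(\delta)\|g\|_1$. Adding a nonnegative constant of size $O(\delta)\|g\|_1$ to $p_g$, we obtain a $\frac12$-periodic function $q$ with $q''+4\pi^2q\ge0$. This differential operator is invertible on $\frac12$-periodic distributions, with Green's function $|\sin2\pi t|/(4\pi)$. After multiplying $f$ by a constant, we therefore have
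\[
q(t)=8\pi^2\int|\cos(2\pi t-\theta)|\D\mu(\theta)
\]
for a probability measure $\mu$. In particular $\|g\|_1\le8\pi$ and $q-O(\delta)\le p_g\le q$.

Let $l\ge4$ and $\Theta_l=2\sum_{u\in U_l}\Lambda_{l,u}$. This triangle wave has mean $1$ and period $2^{-l}$, and its nonconstant cosine coefficients have absolute sum $1$. The Fourier coefficient of $|\cos(2\pi t-\theta)|$ at an even frequency $M\ne0$ has modulus $\frac2\pi(M^2-1)^{-1}$. Thus \eqref{basic} gives
\[
N_l\le\frac{2^{-l/2}}8\int_0^{1/2}q\,\Theta_l\le\pi2^{-l/2}\Big(1+\frac1{4^l-1}\Big),
\]
and hence
\begin{equation}\label{tail}
\sum_{l\ge4}N_l\le\frac{256}{255}\cdot\frac{\pi(2+\sqrt2)}4<2.70 .
\end{equation}

Now let $0\le l\le3$. We have $g=-\fm(D)d_lf$ with $\fm(\xi)=4\pi^2\xi^2/(1-\cos2^{-l}\pi\xi)$, and $\|d_lf\|_1\le\|g\|_1$. By Lemma \ref{l:mult},
\begin{equation}\label{lowp}
p_{d_lf}(t)\ge2(1-\cos2^{-l}\pi)\int|\cos(2\pi t-\theta)|\D\mu(\theta)-O(\delta).
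\end{equation}
For $l=1,2,3$, multiply by $2^{l/2}$ and sum over $t\in U_l\cap[0,\frac12)$. Up to errors $O(\delta)$, this gives
\begin{align*}
N_1&\ge2\sqrt2\int|\sin\theta|\D\mu,\\
N_2&\ge4(\sqrt2-1)\int\max\{|\cos\theta|,|\sin\theta|\}\D\mu,\\
N_3&\ge4\sqrt2\,(1-\cos\tfrac\pi8)(1+\sqrt2)>1.039 .
\end{align*}
In the last line we used that $\sum_{i=0}^3|\cos((2i+1)\pi/8-\theta)|$ is concave between the zeros of its terms, and equals $1+\sqrt2$ at those zeros.

On $\frac12\bbZ$, the function $f$ agrees with the part of its Faber--Schauder expansion with $l\le0$. For such $l$ we have $\sum_{t\in\bbZ/2}|d_0\Lambda_{l,u}(t)|\le2^{l+1}$. Using \eqref{lowp} with $l=0$ and $t=0$, we get
\[
\sum_{l\le0}2^{l/2}N_l\ge\tfrac12p_{d_0f}(0)\ge2\int|\cos\theta|\D\mu-O(\delta).
\]
So, up to $O(\delta)$, the right-hand side in the lemma is at least the $\mu$-average of
\[
0.935+1.324\max\{|\cos\theta|,|\sin\theta|\}+0.848|\sin\theta|+0.46|\cos\theta| .
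\]
By symmetry it is enough to consider $\theta\in[0,\frac\pi2]$. The function is concave on $[0,\frac\pi4]$ and on $[\frac\pi4,\frac\pi2]$, and its values at $0,\frac\pi4,\frac\pi2$ exceed $2.71$, $2.79$ and $3.10$. Comparison with \eqref{tail} completes the proof.
\end{proof}

\subsection{The coarse levels}

The masses at levels $l<0$ depend only on values at the integers. For $a\in\ell^1(\bbZ)$ put $\|a\|_*=\sum_{l<0}N_l(a)$. By the last inequality in \eqref{basic},
\begin{equation}\label{parity}
\|a\|_*\le(1+\sqrt2)\|a\|_1-(1+2^{-1/2})\sum_{p\text{ odd}}|a(p)| .
\end{equation}
We need a band-limited kernel biorthogonal to the integer translates of $\Lambda(t)=(1-|t|)_+$. It is the second derivative of an entire interpolant of $|t|/2$, built in the manner of the classical extremal functions \cite{Vaaler}.

\begin{lemma}\label{l:kernel}
There is an even function $K(t)=O((1+|t|)^{-3})$, with spectrum in $[-1,1]$, such that $(K*\Lambda)(0)=1$ and $(K*\Lambda)(p)=0$ for all other integers $p$. Moreover, for $u\in U_l$,
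\[
2^{-l/2}\big\|(K*\Lambda_{l,u})|_{\bbZ}\big\|_*\le\begin{cases}0.66,&l=0,1,\\3.45\cdot2^{-3l/2},&l\ge2.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Construction.} For $\Real z\ge0$ let
\[
J(z)=\int_0^\infty\E^{-zv}\sech^2(v/2)\D v=2-4z\sum_{i\ge1}\frac{(-1)^{i-1}}{z+i}.
\]
The series continues $J$ meromorphically, and the partial fraction expansion of the cosecant gives $J(z)+J(-z)=4\pi z/\sin\pi z$. Define
\[
G(z)=\frac z{z^2-1}-J(z),\qquad\Psi(t)=\frac t2+\frac{\sin2\pi t}{8\pi}\,G(2t),\qquad K=\Psi''.
\]
The poles of $G$ are simple and lie at integers, so $\Psi$ is entire. The reflection formula shows that $\Psi$ is even. Since $|J|\le2$ in the right half-plane, $\Psi$ has exponential type at most $2\pi$. For real $z>1$,
\begin{equation}\label{laplace}
G(z)=\int_0^\infty\E^{-zv}\big(\cosh v-\sech^2\tfrac v2\big)\D v,\qquad0\le\cosh v-\sech^2\tfrac v2\le3\sinh^2\tfrac v2 .
\end{equation}
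Thus $G$ and $-G'$ are positive and decreasing on $(1,\infty)$, and $G,G',G''$ are $O(z^{-3})$ at infinity. This gives the decay of $K$, and the Paley--Wiener theorem gives its spectrum. Since $\int K=1$ and $\hat K(\pm1)=0$, Poisson summation gives
\begin{equation}\label{unity}
\sum_{p\in\bbZ}K(t-p)=1 .
\end{equation}
On $\frac12\bbZ$ we have $\Psi(t)=|t|/2$, except that $\Psi(\pm\frac12)=\frac14-\frac1{16}$. So $(K*\Lambda)(p)=\Psi(p+1)-2\Psi(p)+\Psi(p-1)$ has the stated values. By \eqref{basic},
\[
(K*\Lambda_{l,u})(p)=-2\tau_l^{-1}d_l\Psi(u-p).
\]

\emph{Level $0$.} The sequence equals $\frac14$ at two consecutive integers and vanishes elsewhere. Its mass at each level $l<0$ is at most $2^{l/2}/4$, so its norm is at most $(1+\sqrt2)/4<0.66$.

\emph{Level $1$.} The sequence is $\frac14K_1(u-\cdot)$, where $K_1=-32\,d_1\Psi$ is even. As $p$ runs through $\bbZ$, the number $|u-p|$ takes each of the values $\frac14,\frac34,\frac54,\ldots$ once. Leibniz's series gives $J(\frac12)=\pi-2$, $J(\frac32)=10-3\pi$ and $J(\frac52)=5\pi-\frac{46}3$. Therefore
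\begin{gather*}
K_1(\tfrac14)=3-\frac{16}{3\pi}=1.3023\ldots,\qquad K_1(\tfrac34)=11-\frac{176}{5\pi}=-0.2045\ldots,\\
K_1(\tfrac54)=20-\frac{1328}{21\pi}=-0.1293\ldots.
\end{gather*}
For $t=\frac54,\frac74,\ldots$ we have $|K_1(t)|=\frac4\pi G(2t)$. By \eqref{laplace}, the sum of these values is at most
\[
\frac4\pi\cdot\frac32\int_0^\infty\E^{-2v}\sinh\tfrac v2\D v=\frac4{5\pi}<0.2547 .
\]
Hence $\|K_1(u-\cdot)\|_1<1.762$. The odd integers $p$ carry either the value $K_1(\frac14)$, or both $K_1(\frac34)$ and $K_1(\frac54)$. So \eqref{parity} gives
\begin{equation}\label{K1}
\|K_1(u-\cdot)\|_*\le1.762\,(1+\sqrt2)-0.333\,(1+2^{-1/2})<3.7,\qquad u\in U_1=\tfrac14+\tfrac12\bbZ .
\end{equation}
This proves the claim, since $3.7\cdot2^{-5/2}<0.66$.

\emph{Levels $l\ge2$.} As $\int\Lambda_{l,u}=\tau_l$, it suffices to show that $\kappa(t)=\|K(t-\cdot)\|_*$ is at most $6.9$ for all real $t$. We begin with $t\in\frac12\bbZ$. For $z=0,2,3,4,\ldots$ we have $K(z/2)=(-1)^zG'(z)$. Thus $K(0)=4\log2-1$, the values of $K$ at the other integers are negative, and $|K(1)|=\frac59+J'(2)\ge\frac59-\frac14=\frac{11}{36}$. By \eqref{unity}, $\sum_p|K(p)|=8\log2-3$. So for $t\in\bbZ$, \eqref{parity} gives
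\[
\kappa(t)\le(1+\sqrt2)(8\log2-3)-\tfrac{11}{18}(1+2^{-1/2})<5.11 .
\]
The values of $K$ at $\pm\frac32,\pm\frac52,\ldots$ are positive. As $-G'$ decreases, their sum is at most $\sum_{p\ne0}|K(p)|=4\log2-2<1$. Hence $K(\frac12)>0$ by \eqref{unity}, and $\kappa(t)\le1+\sqrt2$ for $t\in\frac12+\bbZ$.

Next, $K=\fm(D)K_1$ with $\fm(\xi)=(\pi\xi/4)^2/\sin^2(\pi\xi/4)$. By the first part of Lemma \ref{l:mult} and \eqref{K1}, we have $\kappa\le3.7\pi^2/8<4.57$ on $\frac14+\frac12\bbZ$.

Finally, let $V(t)=\sin(4\pi t)\sin(2\pi t)/(8\pi^2t^2)$ be the de la Vall\'ee Poussin kernel. Its transform equals $\frac14$ on $[-1,1]$ and vanishes outside $[-3,3]$, so $K(t-p)=\sum_iV(t-i/4)K(i/4-p)$ for $p\in\bbZ$. From $\sum_i(t-i/2)^{-2}=4\pi^2/\sin^22\pi t$ we get $\sum_i|V(t-i/2)|=|\cos2\pi t|$. Therefore
\[
\kappa(t)\le5.11|\cos2\pi t|+4.57|\sin2\pi t|\le\sqrt{5.11^2+4.57^2}<6.9 .\qedhere
\]
\end{proof}

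\begin{lemma}\label{l:coarse}
Let $f$, on $\bbR/2^b\bbZ$ with $b\ge1$, be continuous and piecewise linear on a dyadic grid, with no spectrum in $|\xi|<1-\delta$. Then
\[
\sum_{l<0}N_l\le0.66(N_0+N_1)+3.45\sum_{l\ge2}2^{-3l/2}N_l+O(\delta)\sum_lN_l .
\]
\end{lemma}

\begin{proof}
On the line, $f=\sum_{p\in\bbZ}f(p)\Lambda(\cdot-p)+\sum_{l\ge0}\sum_ud_lf(u)\Lambda_{l,u}$. Convolution with $K$ gives
\[
f(p)=(K*f)(p)-\sum_{l\ge0}\sum_{u\in U_l}d_lf(u)\,(K*\Lambda_{l,u})(p),\qquad p\in\bbZ.
\]
Periodization does not increase masses, so Lemma \ref{l:kernel} bounds the contribution of the double sum. The first term contributes $O(p_{K*f}(0))=O(\|K*f\|_1)$, by \eqref{basic}. We have $K*f=K_\delta*f$, where $\hat K_\delta$ agrees with $\hat K$ for $|\xi|\ge1-\delta$ and is cut off linearly so as to vanish for $|\xi|\le1-2\delta$. Since $\hat K$ is $C^1$ and vanishes at $\pm1$, \eqref{edge} applies to both $\hat K_\delta$ and $\xi^{-2}\hat K_\delta$. Hence
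\[
\|K_\delta*\Lambda_{l,u}\|_1\lesssim\delta\min\big\{\|\Lambda_{l,u}\|_1,\|\Lambda_{l,u}''\|_{\mathrm{TV}}\big\}\lesssim\delta2^{-|l|}.
\]
The Faber--Schauder expansion now gives $\|K_\delta*f\|_1\lesssim\delta\sum_l2^{-|l|-l/2}N_l\le\delta\sum_lN_l$.
\end{proof}

\subsection{Signals with spectral gaps}

From now on $f$ is the primitive of a signal $h\in\bbC^n$, and levels and bands range over $0,\ldots,r-1$.

\begin{lemma}\label{l:window}
There is an absolute $\delta>0$ such that, if $0\le a\le b\le r-1$ and $\hat f$ is supported in $(1-\delta)2^{a-1}\le|\omega|\le(1+\delta)2^b$, then
\[
\sum_{l\notin[a-1,b+3]}N_l(f)\le0.99\sum_{l\in[a-1,b+3]}N_l(f).
\]
\end{lemma}

\begin{proof}
Let $N_-$, $N_\circ$ and $N_+$ be the total masses below, in and above $[a-1,b+3]$. We bound $N_+$ by applying Lemma \ref{l:fine} to the trigonometric interpolant of $f$, dilated so that level $b$ becomes level $0$. We bound $N_-$ by applying Lemma \ref{l:coarse} to the piecewise linear interpolant, dilated so that level $a-1$ becomes level $0$. The latter interpolant inherits the gap in the spectrum around $0$, and has no mass at levels $l\ge r$. If $N_+$ or $N_-$ is an empty sum, the corresponding bound holds trivially.

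In the first bound, levels below $a-1$ have coefficients at most $0.115$. In the second, apart from the $O(\delta)$ term, levels above $b+3$ have coefficients at most $3.45\cdot2^{-15/2}<0.0191$. Since $b\ge a$, the coefficients of the levels in $[a-1,b+3]$ are at most the following:
\[
\begin{array}{l|ccccc}
l&a-1&a&a+1&a+2&\ge a+3\\\hline
\text{first bound}&0.163&0.23&0.3&0.8&0.9\\
\text{second bound}&0.66&0.66&0.432&0.153&0.054\\
1.03\times\text{first}+1.13\times\text{second}&0.914&0.983&0.798&0.997&0.989
\end{array}
\]
Add the two bounds with the weights $1.03$ and $1.13$. Both $1.03-1.13\cdot0.0191$ and $1.13-1.03\cdot0.115$ exceed $1.008$, so
\[
1.008\,(N_-+N_+)\le0.997\,N_\circ+O(\delta)(N_-+N_\circ+N_+).
\]
As $0.997/1.008<0.99$, the result follows for small $\delta$.
\end{proof}

Fix this $\delta$. Let $\chi:\bbR\to[0,1]$ be smooth and even, equal to $1$ near $\pm1$, and supported in $1-\delta<|\xi|<1+\delta$. We use one filter for each band edge and one for the interior of each band:
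\[
\chi_{j+1/2}(\omega)=\chi(2^{-j}\omega),\qquad\chi_j(\omega)=\big(1-\chi_{j-1/2}(\omega)-\chi_{j+1/2}(\omega)\big)\mathbf 1_{\{2^{j-1}<|\omega|<2^j\}} .
\]
The filters $\chi_\nu$, $\nu=\frac12,1,\ldots,r-\frac12$, sum to $1$ on $1\le|\omega|\le n/2$. Each extends from $[-n/2,n/2]$ to a smooth $n$-periodic function whose $i$th derivative is $O_i(2^{-i\nu})$. The integer frequencies in the support of $\chi_\nu$ lie in the bands indexed by $B_\nu=\{\lfloor\nu\rfloor,\lceil\nu\rceil\}\cap[0,r-1]$. Define
\[
f_\nu=\chi_\nu(D)f,\qquad n_\nu=\min\{n,2^{\lfloor\nu\rfloor+3}\},\qquad X_\nu=n_\nu^{-1}\bbZ/\bbZ,\qquad v_\nu=2^{\nu/2}f_\nu|_{X_\nu}.
\]
The bands indexed by $B_\nu$ lie in $(-n_\nu/2,n_\nu/2]$, so there is no aliasing. By \eqref{dict}, the unitary discrete Fourier transform of $v_\nu$ satisfies
\begin{equation}\label{vhat}
|\hat v_\nu(\omega)|\lesssim\chi_\nu(\omega)|\cF h(\omega)|,\qquad-n_\nu/2<\omega\le n_\nu/2 .
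\end{equation}

Given a set $\Gamma$ of levels, call band $j$ \emph{covered} if $[j-1,j+3]$ meets $\Gamma$. Let $\cV(\Gamma)$ be the set of $\nu$ for which every $j\in B_\nu$ is covered.

\begin{lemma}\label{l:gaps}
For every $f$ and every $\Gamma$,
\[
\sum_{l\in\Gamma}N_l(f)\le0.99\sum_{l\notin\Gamma}N_l(f)+O(1)\sum_{\nu\in\cV(\Gamma)}\|v_\nu\|_1 .
\]
\end{lemma}

\begin{proof}
We first show that $\sum_lN_l(f_\nu)\lesssim\|v_\nu\|_1$. If $\tau_l\ge1/n_\nu$, then \eqref{basic} gives $N_l(f_\nu)\le2^{(l-\nu)/2}\|v_\nu\|_1$. Finer levels exist only if $n_\nu<n$. In that case $f_\nu$ is a trigonometric polynomial of degree at most $n_\nu/4$, and the de la Vall\'ee Poussin formula gives $\|f_\nu\|_1\lesssim n_\nu^{-1}\sum_{X_\nu}|f_\nu|$. By \eqref{basic} and Bernstein's inequality, $N_l(f_\nu)\lesssim2^{(\nu-l)/2}\|v_\nu\|_1$. Summing over $l$ proves the claim.

It is therefore enough to prove the inequality, without its last term, for $g=\sum_{\nu\notin\cV(\Gamma)}f_\nu$. Let $[a_i,b_i]$ be the maximal intervals of uncovered bands, in increasing order. Then $g=\sum_ig_i$, where $g_i$ is the sum of the $f_\nu$ with $a_i-\frac12\le\nu\le b_i+\frac12$. Lemma \ref{l:window} applies to each $g_i$. The intervals $H_i=[a_i-1,b_i+3]$ do not meet $\Gamma$. They are also disjoint. Indeed, unless $i$ is the last index, band $b_i+1$ is covered, which forces $b_i+4\in\Gamma$, and this level separates $H_i$ from the later intervals. By the triangle inequality at each level,
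\[
0.99\sum_{l\notin\Gamma}N_l(g)-\sum_{l\in\Gamma}N_l(g)\ge\sum_i\Big(0.99\sum_{l\in H_i}N_l(g_i)-\sum_{l\notin H_i}N_l(g_i)\Big)\ge0 .\qedhere
\]
\end{proof}

\subsection{Localization}

In this subsection $c$ denotes the wavelet coefficients of $h$, without the coefficient of the constant vector. Let $T$ be the matrix that maps $c$ to $(v_\nu)_\nu$. Distances between points are measured on $\bbR/\bbZ$.

\begin{lemma}\label{l:decay}
For every wavelet index $(l,u)$,
\[
\sum_\nu\sum_{t\in X_\nu}|T_{(\nu,t),(l,u)}|\,\big(1+|\nu-l|+2^{\min\{\nu,l\}}|t-u|\big)\lesssim1 .
\]
In particular $\|T\|_{1\to1}\lesssim1$.
\end{lemma}

\begin{proof}
This column of $T$ corresponds to $f=2^{-l/2}\Lambda_{l,u}+\text{const}$. Give the grid $n^{-1}\bbZ/\bbZ$ the uniform probability measure. Three summations by parts show that the symbols $\chi_\nu(\omega)$ and $\chi_\nu(\omega)/(2n\sin(\pi\omega/n))^2$ have convolution kernels of size $O(2^\nu(1+2^\nu|t|)^{-3})$ and $O(2^{-\nu}(1+2^\nu|t|)^{-3})$ respectively. If $l\ge\nu$, apply the first kernel to $\Lambda_{l,u}$, which has integral $\tau_l$. If $l<\nu$, apply the second to the discrete second derivative of $\Lambda_{l,u}$, which is supported on $\{u,u\pm\tau_l\}$ and has $L^1$ norm at most $4/\tau_l$. In both cases
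\[
|T_{(\nu,t),(l,u)}|\lesssim2^{-|\nu-l|/2}\sum_{u'\in\{u,u\pm\tau_l\}}(1+2^\nu|t-u'|)^{-3}.
\]
Since $2^{\min\{\nu,l\}}|t-u|\le1+2^\nu|t-u'|$ and $n_\nu\asymp2^\nu$, summation gives the result.
\end{proof}

Extend the notation $s_j$ to half-integers by setting $s_\nu=\min_{j\in B_\nu}s_j$. Note that $s_\nu\le k$ and $\sum_\nu s_\nu\le10k$.

\begin{lemma}\label{l:local}
Let $S$ contain at most $k_l$ wavelet indices from each level $l$. There are weights $w_\nu:X_\nu\to[0,1]$, depending only on $S$, such that $\|w_\nu\|_1\lesssim s_\nu$ and, for all $c$,
\[
\|c_S\|_1\le0.995\|c_{S^c}\|_1+O(1)\sum_\nu\|w_\nu v_\nu\|_1 .
\]
\end{lemma}

\begin{proof}
We use a shifted partition, in the spirit of \cite{HM}. Let $R$ be a large power of two. Split the scale axis into blocks $[l_0,l_0+R)$, where the integers $l_0$ form a uniformly random residue class modulo $R$. For each block, split the circle into arcs of length $\min\{1,R2^{-l_0}\}$, with a uniformly random rotation. This partitions the indices $(l,u)$ and $(\nu,t)$ into boxes $Q$. Two such indices lie in different boxes with probability at most
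\[
R^{-1}\big(1+|\nu-l|+2^{\min\{\nu,l\}}|t-u|\big).
\]
Let $c_Q=\mathbf 1_Qc$. Only entries of $T$ whose row and column lie in different boxes contribute to the vectors $Tc_Q-\mathbf 1_QTc$, and each such entry contributes to two of them. By Lemma \ref{l:decay},
\begin{equation}\label{comm}
\mathbb E\sum_Q\|Tc_Q-\mathbf 1_QTc\|_1\lesssim R^{-1}\|c\|_1 .
\end{equation}

Let $\Gamma_Q$ be the set of levels that occur in $S\cap Q$. Lemma \ref{l:gaps}, applied to the signal with coefficients $c_Q$, gives
\[
\|c_{S\cap Q}\|_1\le0.99\|c_{Q\setminus S}\|_1+O(1)\sum_{\nu\in\cV(\Gamma_Q)}\|(Tc_Q)_\nu\|_1 .
\]
Let $w_\nu(t)$ be the probability that the box $Q$ containing $(\nu,t)$ has $\nu\in\cV(\Gamma_Q)$. Summing over $Q$, taking expectations and using \eqref{comm}, we get
\[
\|c_S\|_1\le0.99\|c_{S^c}\|_1+O(R^{-1})\|c\|_1+O(1)\sum_\nu\|w_\nu v_\nu\|_1 .
\]
A sufficiently large absolute $R$ gives the stated inequality.

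If $\nu\in\cV(\Gamma_Q)$ and $j\in B_\nu$, then $Q$ contains an element of $S$ with level in $[j-1,j+3]$. So for each $\nu$ there are at most $s_\nu$ such boxes. Each contains at most $R2^{R+3}$ indices $(\nu,t)$. Hence $\|w_\nu\|_1\le R2^{R+3}s_\nu$.
\end{proof}

\subsection{Final arguments}

Let $S$ be the support of a best $\bk$-sparse approximation to $x$. If $S$ contains the index of the constant vector, then $s_0\ge1$, and $W_0$ is fully sampled once $C$ is large. The corresponding coefficient of any $h$ is then at most $\|Ah\|_2$ in modulus. If $S$ does not contain this index, then including it in $S^c$ only weakens the inequalities below. We may therefore omit it in proving \eqref{nsp} and \eqref{good}, and restore it afterwards. For $h=\hat x-x$ and $c=\Phi^*h$, minimality gives the usual bounds
\begin{equation}\label{cone}
\|c_{S^c}\|_1\le|\ip{c_S}{\sgn((\Phi^*x)_S)}|+2\sigma_\bk(x),\qquad\|Ah\|_2\le2\eta .
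\end{equation}

\medskip\noindent\emph{The uniform statement.} We use the following case of \cite[Thm.~1.1]{BDJR}; see also \cite{HR}. There are absolute constants $C',c'>0$ such that, if $q\ge C's\log^2(2s)\log(\E N)$ frequencies are drawn independently and uniformly from $\bbZ/N\bbZ$, then with probability at least $1-2\E^{-c'q/s}$, every $v\in\bbC^N$ whose discrete Fourier transform vanishes at these frequencies satisfies $\|v\|_2\le s^{-1/2}\|v\|_1$.

For each $\nu$ with $s_\nu\ge1$, apply this with $N=n_\nu$, $s=C_1s_\nu$ and $q=\lceil Cs_\nu\log^2(2k)\log(n/\epsilon)\rceil$. For $j\in B_\nu$, at most $m_j$ distinct draws fall in $W_j$, and we may complete them at random to a copy of $\Omega_j$. If $Ah=0$, then by \eqref{vhat} the transform $\hat v_\nu$ vanishes at all the draws. Take $C$ large in terms of $C_1$, and take a union bound over $\nu$. With probability at least $1-\epsilon$ we then have
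\[
\|w_\nu v_\nu\|_1\le\|w_\nu\|_2\|v_\nu\|_2\lesssim C_1^{-1/2}\|v_\nu\|_1
\]
for all $\nu$, all $h\in\ker A$ and all $S$. Since $\sum_\nu\|v_\nu\|_1\lesssim\|c\|_1$, Lemma \ref{l:local} with a large absolute $C_1$ gives
\begin{equation}\label{nsp}
\|c_S\|_1\le0.996\|c_{S^c}\|_1 .
\end{equation}
Together with \eqref{cone}, this yields $\|c\|_1\lesssim\sigma_\bk(x)$.

\medskip\noindent\emph{The nonuniform statement.} Now $S$ is fixed. We claim that for each fixed $\zeta\in\bbC^S$ with $\|\zeta\|_\infty\le1$, with probability at least $1-\epsilon/10$,
\begin{equation}\label{good}
|\ip{c_S}\zeta|\le0.996\|c_{S^c}\|_1+2\cdot10^{-4}\|c_S\|_2+O(\sqrt{Ek})\|Ah\|_2\quad\text{for all }h\in\bbC^n,\ c=\Phi^*h .
\end{equation}
The proof is by the golfing scheme \cite{Gross,CP}, with $\ell=\lceil\log(2k)\rceil$ steps. For $1\le i\le\ell$ and each band with $s_j\ge1$, put
\[
q_{ij}=1\ \text{ if }m_j=|W_j|,\qquad q_{ij}=\frac{m_j}{4|W_j|}\big(2^{-i}+\ell^{-1}\big)\ \text{ otherwise}.
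\]
Form independent sets $\Omega^i$ by including each $\omega\in W_j$ independently with probability $q_{ij}$. In a band that is not fully sampled, the expected total number of selections is at most $m_j/2$. By Chernoff's bound, outside an event of probability $\epsilon/20$, the union of the $\Omega^i$ has at most $m_j$ elements in each $W_j$. By symmetry we may couple the sets so that this union is then contained in $\Omega$.

For $\nu$ with $s_\nu\ge1$, let $\Pi_i$ act on $\bbC^{X_\nu}$ as the Fourier multiplier equal to $\mathbf 1_{\Omega^i}/q_{ij}$ on $W_j$ for $j\in B_\nu$, and equal to $1$ elsewhere. The other $\nu$ have $w_\nu=0$ and play no role. Fix a vector $g$ with $|g|\le w_\nu$. Each entry of $(\Pi_i-I)g$ is a sum of independent centred variables, bounded by $\|g\|_1/(n_\nu q)$ and with total variance at most $\|g\|_2^2/(n_\nu q)$. Here $q$ is the least $q_{ij}$ among the bands $j\in B_\nu$ that are not fully sampled; if there are none, then $\Pi_i=I$. By \eqref{new}, both bounds are $O(1/(C\log(n/\epsilon)))$. So for any fixed $\theta\in(0,1)$, Bernstein's tail inequality gives
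\begin{equation}\label{conc}
\|(\Pi_i-I)g\|_\infty\le\theta
\end{equation}
outside an event of probability $\epsilon/(40r\ell)$, provided that $C$ is large in terms of $\theta$.

Set $\zeta_0=\zeta$, and extend vectors on $S$ or $S^c$ by zero. By Lemma \ref{l:local} and the Hahn--Banach theorem, we can write
\[
\zeta_{i-1}=\rho_i+T^*g_i,\qquad\|\rho_i\|_\infty\le0.995\|\zeta_{i-1}\|_\infty,\qquad|g_{i,\nu}|\lesssim\|\zeta_{i-1}\|_\infty w_\nu,
\]
with $\rho_i$ supported on $S^c$. Put $e_i=T^*(I-\Pi_i)g_i$ and $\zeta_i=(e_i)_S$. The vector $g_i$ depends only on $\Omega^1,\ldots,\Omega^{i-1}$, so \eqref{conc} applies conditionally to its normalized components. Recall that $\|T^*\|_{\infty\to\infty}\lesssim1$. Taking $\theta$ to be a small absolute constant, we have $\|e_i\|_\infty\le10^{-4}\|\zeta_{i-1}\|_\infty$ for all $i$, outside an event of probability $\epsilon/20$. Telescoping gives
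\[
\zeta=\zeta_\ell+\sum_{i=1}^\ell\big(\rho_i+(e_i)_{S^c}\big)+\sum_{i=1}^\ell T^*\Pi_ig_i .
\]
Here $\|\zeta_\ell\|_2\le\sqrt k\,10^{-4\ell}\le2\cdot10^{-4}$. The first sum is supported on $S^c$ and has $\ell^\infty$ norm at most $0.996$. For the second sum, \eqref{conc} and \eqref{vhat} give
\begin{align*}
\ip{\Pi_ig_{i,\nu}}{g_{i,\nu}}&\le\|\Pi_ig_{i,\nu}\|_\infty\|g_{i,\nu}\|_1\lesssim10^{-8i}s_\nu,\\
\ip{\Pi_iv_\nu}{v_\nu}&\lesssim2^iE\sum_{\omega\in\Omega}\chi_\nu(\omega)^2|\cF h(\omega)|^2 .
\end{align*}
As $\Pi_i$ is positive semidefinite, the Cauchy--Schwarz inequality yields
\[
|\ip{Tc}{\Pi_ig_i}|\lesssim10^{-4i}2^{i/2}\sqrt{Ek}\,\|Ah\|_2 .
\]
Summing over $i$ proves \eqref{good}.

By the claim and Markov's inequality, with probability at least $1-\epsilon$, \eqref{good} holds for $\zeta=\sgn((\Phi^*x)_S)$ and also for more than $13/16$ of all $\zeta\in\{\pm1\}^S$. For uniformly random signs, $\mathbb E|\ip{c_S}\zeta|^4\le3\|c_S\|_2^4$. The Paley--Zygmund inequality then shows that, for each $c$, at least $3/16$ of the sign vectors satisfy $|\ip{c_S}\zeta|\ge\frac12\|c_S\|_2$. One of these satisfies \eqref{good}, and so
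\[
\|c_S\|_2\le3\|c_{S^c}\|_1+O(\sqrt{Ek})\|Ah\|_2\quad\text{for all }h.
\]
Now take $h=\hat x-x$. Combining this bound with \eqref{cone} and \eqref{good} gives
\[
\|c_{S^c}\|_1\le0.997\|c_{S^c}\|_1+2\sigma_\bk(x)+O(\sqrt{Ek})\,\eta .
\]
Therefore $\|x-\hat x\|_2\le\|c_S\|_2+\|c_{S^c}\|_1\lesssim\sigma_\bk(x)+\sqrt{Ek}\,\eta$, which proves Theorem \ref{t:upper}. \qed

\end{document}
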